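# Offline Preference Learning with Clustering: A Short Proof from One Confidence Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling the pairwise comparisons of similar users is a natural remedy for poor coverage in offline preference learning. Liu et al. (2026) analyze two algorithms built on this idea, Off-C²PL and ADA-Off-C²PL, using separate confidence arguments for individual, pooled and actively collected data. We derive both of their main theorems from one inequality that holds for all sets of users at once and has a half-page proof. The argument gives explicit constants and removes a factor $\sqrt d$ from the bias.

Read literally, the printed theorems are false, as we show with two one-dimensional examples. We prove them with the corrections these examples call for. A term in the number of pooled users is kept visible, estimates are restricted to the parameter set, and the coverage bound uses a logarithmically larger penalty. The offline eigenvalue bound needs only the first correction, so it holds for the unmodified algorithm.

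## 1. Introduction

Systems for alignment and recommendation often learn what a person wants from a log of choices between two options. One person's log may say little about some feature directions, and those directions limit the quality of the learned policy (Zhu et al., 2023). The logs of similar people can supply the missing information.

Liu et al. (2026) make this precise. Their algorithm selects the users whose estimated preferences are close to those of a test user, pools their data, and acts pessimistically. Their Theorem 3.3 bounds its suboptimality, and their Theorem 4.1 extends the bound to a hybrid setting with active queries. The analysis first builds a confidence ellipsoid for each user from mean-value matrices. It then repeats the construction for pooled data, controls the bias through a trace estimate, and takes a union bound over active rounds. This suggests a question:

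*Can one confidence bound justify the clustering, the pooling and the active phase together?*

It can, because all three stages use the same estimator on different data. We bound its error simultaneously for every set of users and every time. Singletons justify the clustering rule, the selected set gives the offline theorem, and later times give the hybrid theorem.

**Contributions.** (i) In Section 3 we obtain the pure offline theorem from **one lemma**, whose proof consists of a Gaussian integral, convexity and Cauchy–Schwarz. The bias improves from $\hat\gamma\sqrt{dN_{\mathcal W}}$ to $\hat\gamma\sqrt{N_{\mathcal W}}$, where $\hat\gamma$ is the clustering threshold and $N_{\mathcal W}$ counts the pooled samples from other clusters.

(ii) In Section 4 we obtain the hybrid theorem with **no further probabilistic argument**.

(iii) In Section 5 we show **why the statements need correcting**. The original proof treats the selected users as a fixed set, and it uses a curvature bound outside the region where that bound holds. Each step leads to a counterexample.

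Appendix A credits the techniques we use and compares the two proofs.

## 2. Setting

**Notations.** We write $[U]=\{1,\dots,U\}$, $\|z\|_M=\sqrt{z^\top Mz}$, and $\lambda_{\min}(M)$ for the least eigenvalue of $M$. Let $\sigma(s)=1/(1+e^{-s})$ and
$$\kappa=\sigma'(2)=1/(2+e^2+e^{-2})\approx0.105.$$
Then $\sigma'\le1/4$ everywhere and $\sigma'\ge\kappa$ on $[-2,2]$.

Each user $v\in[U]$ has an unknown vector $\theta_v$ in the Euclidean unit ball $\Theta\subset\mathbb R^d$. Users in one cluster share a vector, and vectors of different clusters are at least $\gamma$ apart. A known feature map on contexts and actions satisfies $\|\phi(x,a)\|_2\le1$. Let $\mathcal Z$ be the set of differences $\phi(x,a)-\phi(x,a')$, all of which have norm at most $2$.

We list all comparisons in one sequence $(v_i,z_i,y_i)\in[U]\times\mathcal Z\times\{0,1\}$. Given the past and $(v_i,z_i)$, the label $y_i$ equals $1$ with probability $\sigma(\theta_{v_i}^\top z_i)$. This allows both fixed and adaptively collected logs.

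Fix a test user $u$ and a context distribution $\rho$. Put $\bar\phi(\pi)=\mathbb E_{x\sim\rho}\,\phi(x,\pi(x))$, let $\pi^*$ maximize $\theta_u^\top\bar\phi(\pi)$, and define
$$\mathrm{SubOpt}(\pi)=\theta_u^\top\big(\bar\phi(\pi^*)-\bar\phi(\pi)\big).$$
As in Liu et al. (2026), the maxima that define policies and queries are assumed to be attained.

**Pure Offline Model.** The learner sees the first $T$ comparisons. Of these, $N_S$ come from users in the set $S$.

**Active Data-Augmented Model.** The learner then chooses $N\ge1$ further comparisons, all answered by $u$.

For a nonempty $S\subseteq[U]$ and a time $t$, let $\mathcal I_{S,t}=\{i\le t:v_i\in S\}$ and define
$$
\begin{aligned}
L_{S,t}(\theta)&=\sum_{i\in\mathcal I_{S,t}}\Big[\log\big(1+e^{\theta^\top z_i}\big)-y_i\theta^\top z_i\Big]+\frac{\lambda|S|}2\|\theta\|_2^2,
&\hat\theta_{S,t}&=\operatorname*{argmin}_{\theta\in\Theta}L_{S,t}(\theta),\\
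M_{S,t}&=\frac{\lambda|S|}\kappa I+\sum_{i\in\mathcal I_{S,t}}z_iz_i^\top,
&D_{S,t}&=d\log\Big(1+\frac{4\kappa|\mathcal I_{S,t}|}{\lambda|S|d}\Big).
\end{aligned}
$$
We omit $t$ when $t=T$, and write $v$ for $\{v\}$.

**Remark 2.1 (Domain of the estimator).** Liu et al. write the minimization without a domain. Their proof sets the gradient to zero, and also uses the bound $\sigma'\ge\kappa$, which is guaranteed only on $\Theta$. We minimize over the parameter set, as Zhu et al. (2023) and Das et al. (2024) do. Appendix B treats minimization over $\mathbb R^d$.

## 3. Analysis with Pure Offline Data

### 3.1. The Algorithm: Off-C²PL

The inputs are $\alpha\ge1$, $\lambda>0$, $\delta\in(0,1)$, $\hat\gamma\ge0$ and a reference vector $w\in\mathbb R^d$.

**Cluster Learning.** Each user receives the radius
$$\mathrm{CI}_v=\frac{\sqrt{\lambda\kappa}+2\sqrt{D_v+2\log(2U/\delta)}}{\kappa\sqrt{\lambda_{\min}(M_v)}}.$$
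The set $\mathcal V$ consists of $u$ and all users $v$ with
$$\|\hat\theta_u-\hat\theta_v\|_2<\hat\gamma-\alpha(\mathrm{CI}_u+\mathrm{CI}_v).\tag{1}$$
Let $k=|\mathcal V|$ and $\mathcal W=\{v\in\mathcal V:\theta_v\ne\theta_u\}$.

**Aggregation and Policy Output.** Given a penalty $b\ge0$, which may depend on the data, the algorithm returns
$$\pi_b\in\operatorname*{argmax}_\pi\Big\{\hat\theta_{\mathcal V}^\top(\bar\phi(\pi)-w)-b\,\|\bar\phi(\pi)-w\|_{M_{\mathcal V}^{-1}}\Big\}.\tag{2}$$
Liu et al. take $b$ equal to
$$\tilde\beta=\frac2\kappa\sqrt{D_{\mathcal V}+2\log\frac{2U}\delta}+\sqrt{\frac{\lambda k}\kappa}+\frac{\hat\gamma}2\sqrt{dN_{\mathcal W}}.$$

### 3.2. Theoretical Results for Off-C²PL

Theorem 3.3 of Liu et al. assumes
$$\lambda\le\min_vD_v+2\log(2U/\delta),\qquad\delta\le\frac{d\lambda}{4\kappa\min_vN_v+d\lambda}.\tag{3}$$
With probability $1-\delta$, it asserts the *coverage bound* $\mathrm{SubOpt}\le B\|\bar\phi(\pi^*)-w\|_{M_{\mathcal V}^{-1}}$ and the *eigenvalue bound* $\mathrm{SubOpt}\le B/\sqrt{\lambda_{\min}(M_{\mathcal V})}$, where
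$$B=\tilde O\big(\sqrt d\,(1+\hat\gamma\sqrt{N_{\mathcal W}})\big).$$
It also asserts that $\mathcal W=\emptyset$ when $\hat\gamma\le\gamma$. In their proof $B$ abbreviates $2\tilde\beta$, so this $\tilde O$ absorbs the term $\sqrt{\lambda k/\kappa}$. We keep the dependence on $k$ explicit.

The following lemma is our only probabilistic statement. Proofs are in Appendix C.

**Lemma 3.1 (One confidence bound).** *With probability at least $1-\delta$, for every nonempty $S\subseteq[U]$, every $t$ and every $\theta\in\Theta$,*
$$
\|\hat\theta_{S,t}-\theta\|_{M_{S,t}}\le
\frac1{2\kappa}\sqrt{D_{S,t}+2\log\frac{2U^{|S|}}\delta}
+\sqrt{\frac{\lambda|S|}\kappa}
+\frac1{2\kappa}\sqrt{\sum_{i\in\mathcal I_{S,t}}\|\theta_{v_i}-\theta\|_2^2}.\tag{4}
$$

The three terms measure noise, regularization and heterogeneity. Since (4) holds for all $S$, it applies to a set chosen after seeing the labels. For the selected set, the radius after $n$ active queries is at most
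$$\beta_n=\frac1{2\kappa}\sqrt{D_{\mathcal V,T+n}+2\log\frac{2U^k}\delta}+\sqrt{\frac{\lambda k}\kappa}+\frac{\hat\gamma}{2\kappa}\sqrt{N_{\mathcal W}}.$$
Write $\beta=\beta_0$. Up to logarithms, $\beta_n$ is at most of order $\sqrt d+\sqrt{(1+\lambda)k}+\hat\gamma\sqrt{N_{\mathcal W}}$.

**Theorem 3.2.** *For any inputs, with or without (3), the following hold together with probability at least $1-\delta$.*

*(a) For every $b\ge\beta$,*
$$\mathrm{SubOpt}(\pi_b)\le(\beta+b)\,\|\bar\phi(\pi^*)-w\|_{M_{\mathcal V}^{-1}}.$$

*(b) For every $b\ge0$,*
$$\mathrm{SubOpt}(\pi_b)\le\frac{2(\beta+b)}{\sqrt{\lambda_{\min}(M_{\mathcal V})}}.$$

*(c) If $\hat\gamma\le\gamma$, then $\mathcal W=\emptyset$, so the last term of $\beta$ vanishes.*

To recover the form stated by Liu et al., we only need to compare the two radii.

**Corollary 3.3.** *Let $c=10+\sqrt{5\log(U)/\lambda}$. Then $\beta\le c\tilde\beta$. Hence, for fixed $\lambda$ and with $B=\tilde O(\tilde\beta)$, the eigenvalue bound holds for the original penalty $\tilde\beta$, and the coverage bound holds for the penalty $c\tilde\beta$.*

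*Suppose further that $2(k-16)\log U\le15D_{\mathcal V}$, and that $d\ge91$ or $\mathcal W=\emptyset$. Then $\beta\le\tilde\beta$, so the coverage bound holds for the original penalty with $B=2\tilde\beta$.*

**Remark 3.4 (Choosing the penalty).** Example 5.1 shows that the original penalty does not always give the coverage bound. Both $\beta$ and $\tilde\beta$ involve the unobserved number $N_{\mathcal W}$. In part (a), the penalty may use any upper bound on it. Part (b) requires no such knowledge, since it allows $b=0$.

## 4. Analysis with Active Data-Augmentation

### 4.1. The Algorithm: ADA-Off-C²PL

The set $\mathcal V$ stays fixed after the offline phase. Let $A_n=M_{\mathcal V,T+n}$ and $\theta^n=\hat\theta_{\mathcal V,T+n}$. The index $n$ counts answered queries, as in Equation (12) and Theorem 4.1 of Liu et al.

**Active Data-Augmentation.** In round $n\in[N]$, the algorithm queries a $z\in\mathcal Z$ that maximizes $\|z\|_{A_{n-1}^{-1}}$.

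**Policy Output.** With $\Lambda=\lambda_{\min}(A_N)$, it returns $\bar\pi(x)\in\operatorname{argmax}_a\bar\theta^\top\phi(x,a)$, where
$$\bar\theta=\frac{d\Lambda\,\theta^N+\sum_{n=1}^N\theta^n}{d\Lambda+N}.$$

### 4.2. Theoretical Results for ADA-Off-C²PL

**Theorem 4.1.** *Let $H=\log_2\big(1+4\kappa N/(\lambda d)\big)$. With probability at least $1-\delta$,*
$$\mathrm{SubOpt}(\bar\pi)\le\frac{2\beta_N\sqrt{1+H}}{\sqrt{\Lambda+N/d}}.$$

Theorem 4.1 of Liu et al. has the same denominator and the numerator $\tilde O(\sqrt d+\hat\gamma\sqrt{dN_{\mathcal W}})$. Our numerator has the smaller bias and displays the term in $k$, which cannot be omitted.

## 5. Examples

Both examples satisfy (3). They have $d=1$, one context, independent labels, and $\theta_v=-1$ for all users. All features lie in $[0,1]$, and the optimal action has feature $0$. Thus $\mathcal W=\emptyset$, and for $w=0$ the coverage bound asserts zero suboptimality, whatever $\tilde O$ hides. Let $p=\sigma(-1)\approx0.269$.

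**Example 5.1 (The effect of selecting neighbors).** Take two actions with features $0$ and $1$, and give each user one comparison with $z=1$. Set $\lambda=p$, $\delta=0.1$, $\alpha=2$ and $\hat\gamma=1+4\,\mathrm{CI}$, where $\mathrm{CI}$ is the common value of the radii.

If all labels in $S$ equal $1$, then $L_S(\theta)=|S|\,[\log(1+e^{-\theta})+\lambda\theta^2/2]$. Its minimizer is $1$, over either $\Theta$ or $\mathbb R$. Labels equal to $0$ give $-1$. So (1) selects exactly the users whose label agrees with that of $u$.

For large $U$, with probability at least $1/4>\delta$, the label of $u$ is $1$ and $k\ge U/4$. On this event $\hat\theta_{\mathcal V}=1$ and $M_{\mathcal V}=k(1+\lambda/\kappa)$. There are three consequences.

- *The original penalty is too small.* Take $w=0$ and $b=\tilde\beta$. In (2), the optimal action scores $0$. The other action scores $1-\tilde\beta/\sqrt{M_{\mathcal V}}$, which tends to $1-\sqrt{\lambda/(\lambda+\kappa)}>0$. So the suboptimality is $1$, and the coverage bound fails.
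- *The eigenvalue bound needs a numerator of order $\sqrt k$.* Take $w=1/2$. Both actions receive the same penalty, so the suboptimality is $1$ for every $b$, although $M_{\mathcal V}\ge k$.
- *So does the hybrid bound.* Take $N=1$. The derivative of the loss at $0$ is at most $-(k-1)/2<0$. Hence $\bar\theta=\theta^1>0$, and the suboptimality is again $1$.

**Example 5.2 (The effect of the domain).** Now minimize over $\mathbb R$. Take one user, three actions with features $0,\epsilon,1$, and two comparisons with $z=1$ and $z=\epsilon$. Set $w=0$ and $\lambda=\delta=\epsilon^2$, with $\epsilon$ small.

With probability at least $p^2>\delta$, both labels equal $1$. The estimate then solves
$$\sigma(-\theta)+\epsilon\sigma(-\epsilon\theta)=\epsilon^2\theta.$$
Thus $\epsilon\theta\ge\sigma(-\epsilon\theta)$, which forces $\theta\ge1/(3\epsilon)$. Since $M_u\ge1$, every penalty $b<1/(3\epsilon)$ selects a suboptimal action. The penalties $\beta$, $\tilde\beta$ and $c\tilde\beta$ are all $O(\sqrt{\log(1/\epsilon)})$, so the coverage bound fails for each.

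For the hybrid algorithm, take $\epsilon=N^{-2}$. Every query compares the features $0$ and $1$, and we orient it so that $z=1$. With probability at least $p^3$, both offline labels and the first active label equal $1$. Then $\theta^1\ge N^2/3$ as above. Also every $\theta^n\ge-\log N$, because $\sigma(-\theta)>N\sigma(\theta)$ for $\theta<-\log N$, which makes the loss decreasing there. As $\Lambda\le N+2$, we get $\bar\theta>0$ for large $N$. The suboptimality is $1$, against a claimed $\tilde O(N^{-1/2})$.

## 6. Conclusion

One confidence bound, uniform over sets of users and over time, proves both guarantees for clustered preference learning. Uniformity removes the need to repeat the analysis at each stage, and it justifies using the same labels for selection and estimation. It costs a term of order $\sqrt{k\log U}$ in the radius. Example 5.1 shows that these algorithms cannot avoid that cost, apart from the logarithm.

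## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Berk, R., Brown, L., Buja, A., Zhang, K., and Zhao, L. Valid post-selection inference. *Annals of Statistics*, 41(2), 2013.

Das, N., Chakraborty, S., Pacchiano, A., and Chowdhury, S. R. Active preference optimization for sample efficient RLHF. arXiv:2402.10500, 2024.

de la Peña, V. H., Klass, M. J., and Lai, T. L. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 32(3), 2004.

Gentile, C., Li, S., and Zappella, G. Online clustering of bandits. *ICML*, 2014.

Jin, Y., Yang, Z., and Wang, Z. Is pessimism provably efficient for offline RL? *ICML*, 2021.

Liu, J., Zhang, Z., Wang, X., Liu, X., Lui, J. C. S., Hajiesmaili, M., and Joe-Wong, C. Offline clustering of linear bandits: The power of clusters under limited data. arXiv:2505.19043, 2025.

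Liu, J., Ghaffari, F., Wang, X., Liu, X., Hajiesmaili, M., and Joe-Wong, C. Offline preference learning with clustering and active data-augmentation. *ICML Workshop on Decision-Making from Offline Datasets to Online Adaptation*, 2026. Earlier version: arXiv:2510.26301.

Neufeld, A., Perry, R., and Witten, D. Inference conditional on selection: a review. arXiv:2604.09779, 2026.

Shah, N., Balakrishnan, S., Bradley, J., Parekh, A., Ramchandran, K., and Wainwright, M. Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. *AISTATS*, 2015.

Vakili, S., Bouziani, N., Jalali, S., Bernacchia, A., and Shiu, D. Optimal order simple regret for Gaussian process bandits. arXiv:2108.09262, 2021.

Wang, Z., Sun, J., Kong, M., Xie, J., Hu, Q., Lui, J., and Dai, Z. Online clustering of dueling bandits. arXiv:2502.02079, 2025.

Zanette, A., Lazaric, A., Kochenderfer, M., and Brunskill, E. Learning near optimal policies with low inherent Bellman error. *ICML*, 2020.

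Zhu, B., Jordan, M., and Jiao, J. Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. *ICML*, 2023.

# Appendix

Appendix A discusses earlier work, Appendix B covers unconstrained estimates, and Appendix C gives the proofs. Sections C.1 and C.2 together form the entire proof of the offline theorem.

## A. Related Works and Comparison of Proofs

**Clustering of Bandits.** Grouping users through confidence regions goes back to Gentile et al. (2014). Wang et al. (2025) study online pairwise feedback, and Liu et al. (2025) study offline linear rewards. The model, algorithms and target bounds considered here are due to Liu et al. (2026). We know of no proof of those bounds other than theirs.

**Preference Learning from Pairwise Feedback.** Using strong convexity on the parameter set follows Shah et al. (2015) and Zhu et al. (2023). The pessimism step is the usual one (Jin et al., 2021; Zhu et al., 2023). Querying the most uncertain comparison and averaging the estimates follows Das et al. (2024). Our analysis of these queries uses the monotonicity of the largest uncertainty, as in the study of maximum variance reduction by Vakili et al. (2021).

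**Confidence Bounds and Selection.** The Gaussian integral below is the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). The bias estimate is a form of the projection bound of Zanette et al. (2020, Lemma 8). Covering every possible selection simultaneously is the principle of Berk et al. (2013). Neufeld et al. (2026) review inference after selection, including after clustering.

These tools are standard. Our contribution is the single statement (4) that replaces the separate analyses, together with the resulting bounds and the examples.

*Table 1. Steps in the two proofs. Numbers in the middle column refer to Liu et al. (2026).*

| Step | Liu et al. (2026) | This paper |
|---|---|---|
| Individual estimates | Lemma F.1 | (4) with $S=\{v\}$ |
| Pooled estimate | Lemma F.2, a second derivation | (4) with $S=\mathcal V$ |
| Active estimates | Lemmas F.2 and F.3, union bound over rounds | (4) with $t=T+n$ |
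| Nonlinearity | Auxiliary maps, mean-value matrices and their inverses | One convexity inequality |
| Bias | Termwise norms, a trace bound, Cauchy–Schwarz | Cauchy–Schwarz alone |
| Offline policy | Three-term decomposition, one term cited | One inequality for both bounds |

## B. Robustness to Unconstrained Estimates

The eigenvalue bound and its bias-free form do not depend on how Remark 2.1 is resolved. In particular, they hold for Off-C²PL exactly as printed, with the term in $k$ retained.

**Proposition B.1.** *Suppose that all estimates minimize over $\mathbb R^d$ and that the first condition in (3) holds. With probability at least $1-\delta$, parts (b) and (c) of Theorem 3.2 hold with $4\beta$ in place of $\beta$. So does part (a) whenever $\lambda_{\min}(M_{\mathcal V})>4\beta^2$.*

The last condition holds whenever the eigenvalue bound improves on the trivial bound $\mathrm{SubOpt}\le2$. By Example 5.2, it cannot be dropped, and Theorem 4.1 does not extend to unconstrained estimates throughout the range (3). That example lets $\lambda\to0$. We make no claim about these two extensions for fixed $\lambda$.

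## C. Detailed Proofs

We use three textbook facts.

- *Hoeffding's lemma.* A centered variable $\varepsilon$ with values in an interval of length $1$ satisfies $\mathbb Ee^{s\varepsilon}\le e^{s^2/8}$.
- *Ville's inequality.* A nonnegative supermartingale that starts at $1$ ever reaches $a$ with probability at most $1/a$.
- *AM–GM for eigenvalues.* If $A\succeq\nu I$ with $\nu>0$, and all $\|z_i\|_2\le2$, then
$$\frac{\det(A+\sum_{i=1}^mz_iz_i^\top)}{\det A}\le\Big(1+\frac1d\sum_{i=1}^m\|z_i\|_{A^{-1}}^2\Big)^d\le\Big(1+\frac{4m}{\nu d}\Big)^d.\tag{5}$$

### C.1. Proof of Lemma 3.1

Fix $S$, put $\mu=\lambda|S|$, and drop the subscripts $S,t$. All sums run over $\mathcal I_{S,t}$. Let
$$\xi=\sum_i\big(y_i-\sigma(\theta_{v_i}^\top z_i)\big)z_i.$$

**Noise.** For each $g\in\mathbb R^d$, Hoeffding's lemma shows that $\exp\big(g^\top\xi-\frac18\sum_i(g^\top z_i)^2\big)$ is a supermartingale in $t$ starting at $1$. So is its average over $g\sim\mathcal N(0,\frac{4\kappa}\mu I)$. By completing the square, this average equals
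$$\det(\kappa M/\mu)^{-1/2}\exp\big(2\|\xi\|_{M^{-1}}^2\big).$$
By (5), $\log\det(\kappa M/\mu)\le D$. Ville's inequality therefore gives
$$\|\xi\|_{M^{-1}}\le\tfrac12\sqrt{D+2\log(2U^{|S|}/\delta)}\quad\text{for all }t,\tag{6}$$
except with probability at most $\frac\delta2U^{-|S|}$. Since $\sum_{S\ne\emptyset}U^{-|S|}=(1+1/U)^U-1<2$, (6) holds for all $S$ with probability at least $1-\delta$.

**Convexity.** Let $\theta\in\Theta$ and $h=\hat\theta-\theta$. Put $e_i=\sigma(\theta_{v_i}^\top z_i)-\sigma(\theta^\top z_i)$, so that $|e_i|\le\frac12\|\theta_{v_i}-\theta\|_2$. On $\Theta$ we have $\nabla^2L\succeq\kappa M$, and optimality gives $h^\top\nabla L(\hat\theta)\le0$. Hence
$$
\begin{aligned}
\kappa\|h\|_M^2&\le h^\top\big(\nabla L(\hat\theta)-\nabla L(\theta)\big)\le-h^\top\nabla L(\theta)\\
&=h^\top\xi-\mu\,h^\top\theta+\sum_ie_i\,h^\top z_i\\
&\le\|h\|_M\Big(\|\xi\|_{M^{-1}}+\sqrt{\mu\kappa}+\big(\textstyle\sum_ie_i^2\big)^{1/2}\Big).
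\end{aligned}\tag{7}
$$
The last step is Cauchy–Schwarz, using $\|\theta\|_2\le1$ and $\|h\|_M^2=\frac\mu\kappa\|h\|_2^2+\sum_i(h^\top z_i)^2$. If $h\neq0$, divide by $\kappa\|h\|_M$ and apply (6). ∎

### C.2. Proof of Theorem 3.2

Work on the event of Lemma 3.1. Taking $S=\{v\}$ and $\theta=\theta_v$ gives $\|\hat\theta_v-\theta_v\|_2\le\mathrm{CI}_v$ for every $v$. By (1) and $\alpha\ge1$, each $v\in\mathcal V\setminus\{u\}$ satisfies
$$\|\theta_u-\theta_v\|_2\le\|\hat\theta_u-\hat\theta_v\|_2+\mathrm{CI}_u+\mathrm{CI}_v<\hat\gamma.\tag{8}$$
This proves (c).

Now take $S=\mathcal V$ and $\theta=\theta_u$. Only the $N_{\mathcal W}$ comparisons of users in $\mathcal W$ contribute to the last sum in (4), each by at most $\hat\gamma^2$. Thus
$$\|\hat\theta_{\mathcal V,T+n}-\theta_u\|_{M_{\mathcal V,T+n}}\le\beta_n\quad\text{for every }n\ge0.\tag{9}$$

Put $q^*=\bar\phi(\pi^*)-w$ and $q=\bar\phi(\pi_b)-w$, and write $\|\cdot\|$ for $\|\cdot\|_{M_{\mathcal V}^{-1}}$. By (9) with $n=0$ and the choice (2),
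$$
\begin{aligned}
\mathrm{SubOpt}(\pi_b)&=(\theta_u-\hat\theta_{\mathcal V})^\top(q^*-q)+\hat\theta_{\mathcal V}^\top(q^*-q)\\
&\le\beta\|q^*-q\|+b\big(\|q^*\|-\|q\|\big).
\end{aligned}
$$
If $b\ge\beta$, the right side is at most $(\beta+b)\|q^*\|$, which is (a). For any $b\ge0$, it is at most $(\beta+b)\|q^*-q\|$. Since $\|q^*-q\|_2\le2$, this gives (b). ∎

### C.3. Proof of Corollary 3.3

Let $E=D_{\mathcal V}+2\log(2U/\delta)$. The first term of $\beta$ is
$$\frac{\sqrt{E+2(k-1)\log U}}{2\kappa}\le\frac{\sqrt E}{2\kappa}+\sqrt{\frac{\log U}{2\lambda\kappa}}\sqrt{\frac{\lambda k}\kappa}.$$
As $1/\kappa<10$, comparing term by term gives $\beta\le c\tilde\beta$.

Under the further conditions, $2(k-1)\log U\le15E$, so the first term of $\beta$ is at most $2\sqrt E/\kappa$. Its last term is at most that of $\tilde\beta$, because $\kappa^{-2}<91$. Hence $\beta\le\tilde\beta$. In both cases the stated bounds follow from Theorem 3.2. ∎

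### C.4. Proof of Theorem 4.1

Work on the same event. The numbers $s_n=\sup_{z\in\mathcal Z}\|z\|_{A_n^{-1}}^2$ are nonincreasing, and the query rule gives $\det A_n=(1+s_{n-1})\det A_{n-1}$. By (5), for $n\in[N]$,
$$(1+s_n)^n\le\frac{\det A_n}{\det A_0}\le2^{dH}.$$
Therefore $\min\{1,s_n\}\le\log_2(1+s_n)\le dH/n$.

Fix a context $x$ and let $z=\phi(x,\pi^*(x))-\phi(x,\bar\pi(x))\in\mathcal Z$. We have $\beta_n\le\beta_N$ and $\beta_N\ge\sqrt{2\log2}/(2\kappa)>4$. So (9) gives
$$z^\top(\theta_u-\theta^n)\le\min\{4,\beta_N\sqrt{s_n}\}\le\beta_N\sqrt{dH/n},\qquad z^\top(\theta_u-\theta^N)\le\frac{2\beta_N}{\sqrt\Lambda}.$$
The choice of $\bar\pi$ gives $z^\top\bar\theta\le0$. Using $\sum_{n\le N}n^{-1/2}\le2\sqrt N$ and then Cauchy–Schwarz,
$$z^\top\theta_u\le z^\top(\theta_u-\bar\theta)\le2\beta_N\,\frac{\sqrt\Lambda+\sqrt{HN/d}}{\Lambda+N/d}\le\frac{2\beta_N\sqrt{1+H}}{\sqrt{\Lambda+N/d}}.$$
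Average over $x\sim\rho$. ∎

### C.5. Proof of Proposition B.1

Assume (6) for all $S$. Given $S$ and $\theta\in\Theta$, let $\theta+h$ minimize $L_S$ subject to $\|h\|_2\le2$. If $\|h\|_2<2$, then by convexity this point is the unconstrained estimate.

For every $z\in\mathcal Z$,
$$\int_0^1\sigma'(\theta^\top z+s\,h^\top z)\,ds\ge\int_0^1\sigma'(2+4s)\,ds=\frac{\sigma(6)-\sigma(2)}4>\frac\kappa4.$$
The first line of (7) therefore becomes
$$\tfrac\kappa4\|h\|_M^2+\tfrac34\mu\|h\|_2^2\le-h^\top\nabla L(\theta).\tag{10}$$

**Individual users.** Take $S=\{v\}$ and $\theta=\theta_v$. Put
$$r=\|h\|_M,\qquad a=\tfrac2\kappa\sqrt{D_v+2\log(2U/\delta)},\qquad g=\sqrt{\lambda/\kappa}.$$
By (6), the right side of (10) is at most $\frac\kappa4ar+\lambda\|h\|_2$. Since $s-\frac34s^2\le\frac13$ for all $s$, we get $r(r-a)\le\frac43g^2$. Condition (3) gives $g\le a$, so $r\le a+g$. Hence $\|h\|_2\le\mathrm{CI}_v$. The unconstrained estimate is thus within $\mathrm{CI}_v$ of $\theta_v$ whenever $\mathrm{CI}_v<2$.

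Let $v\in\mathcal V\setminus\{u\}$. If $\hat\gamma\le2$, then (1) forces $\mathrm{CI}_u,\mathrm{CI}_v<2$, so (8) holds. If $\hat\gamma>2$, then $\|\theta_u-\theta_v\|_2<\hat\gamma$ trivially. This proves (c).

**Pooled data.** Take $S=\mathcal V$ and $\theta=\theta_u$. By (10) and the remaining lines of (7), $\|h\|_M\le4\beta$. If $\lambda_{\min}(M_{\mathcal V})>4\beta^2$, then $\|h\|_2<2$, and the last paragraph of Section C.2 gives (a) and (b) with $4\beta$. Otherwise,
$$\mathrm{SubOpt}(\pi_b)\le2\le\frac{4\beta}{\sqrt{\lambda_{\min}(M_{\mathcal V})}},$$
which gives (b). ∎
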